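\documentclass[11pt]{article}
\usepackage{natbib,fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{asmp}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}

\title{On Reward-Free Reinforcement Learning\\ When Only Greedy Policies Have Linear Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In reward-free reinforcement learning (RL), an agent explores before it is told the reward, and must then plan from its data alone. Wang et al.\ [2020] solved this problem for linear Markov decision processes (MDPs), proved an exponential lower bound when only the optimal $Q$-function is linear, and suggested that the features may have to encode the model. We show that they need not. In any MDP with horizon $H$ and $d$-dimensional features, our algorithm collects $\wt O(d^2H^4/\eps^2+d^6H^7/\eps)$ episodes. From them it computes an $\eps$-optimal policy for every reward under which the greedy policies of linear functions have linear $Q$-functions. No reward class is given in advance. The condition is implied by each of the linear MDP assumption, linear Bellman completeness and all-policy linear realizability. The leading term is optimal in $d$ and $\eps$, and equals the best bound published for linear MDPs. The algorithm tolerates misspecification but is not computationally efficient. We also show that the condition has little slack: if it is imposed only on the greedy policies that agree with an optimal policy on a constant fraction of the levels, then exponentially many episodes are necessary.
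\end{abstract}

\section{Introduction}
Interaction is usually the expensive part of reinforcement learning (RL), and one would like a single dataset to serve many tasks. The reward-free setting of \citet{jin2020} makes this goal precise. The agent first explores with no reward signal. It is then handed a reward function, and has to return a near-optimal policy with no further interaction.

\citet{wang2020} studied this setting with linear function approximation and found a sharp contrast. In a linear Markov decision process (MDP), where the transitions are linear in $d$ known features, $\wt O(d^3H^6/\eps^2)$ episodes suffice. If only the optimal $Q$-function is linear, then $\Omega(2^H)$ episodes are needed. They concluded that reward-free RL might require features that carry information about the model.

Later work improved the upper bound and extended it to linear Bellman completeness. Completeness is still a condition on the model, since it asks the transitions to preserve the whole linear class. In standard RL, on the other hand, it is enough that policies have linear values \citep{weisz2023}. An assumption of this kind is hard to use without rewards. The rewards that satisfy it depend on the unknown transitions, and they may involve only an unknown subspace of the features. The explorer sees nothing that points to this subspace. We therefore ask:
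\begin{center}
\emph{Can reward-free RL be sample-efficient when the features represent only values,\\ and if so, how much does the missing model information cost?}
\end{center}
It can, and at leading order nothing is lost against the best published bound for linear MDPs.

\paragraph{Our Contributions.}
We assume only that the greedy policies of linear functions have linear $Q$-functions for the reward given at planning time. These are the policies that least-squares policy iteration evaluates \citep{lspi}. Our main result, in Section~\ref{sec:algo}, is an algorithm that explores for
\[
\wt O\left(d^2H^4/\eps^2+d^6H^7/\eps\right)
\]
episodes and then returns $\eps$-optimal policies for all such rewards simultaneously. It follows from a more general theorem. For any finite product class of policies, one dataset evaluates every policy of the class under every reward for which the class has linear values. An approximation error $\eta$ in the $Q$-functions adds $\wt O(dH^{3/2})\eta$ to the error.

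Our second result, in Section~\ref{sec:hard}, concerns the ground between this assumption and linear $Q^*$. Suppose that linearity is required only of the greedy policies that coincide with an optimal policy on at least $j+2$ levels. Then $\Omega((4H)^j)$ episodes are necessary, even in deterministic systems with $d=O(H)$.

We draw three conclusions.
\begin{itemize}
\item \textbf{The features need not encode the model.} Our exploration phase terminates quickly in every MDP. Linearity is used only after the reward has been revealed.
\item \textbf{Value assumptions cost nothing in the dimension.} Even standard RL in linear MDPs needs $\Omega(d^2H^2/\eps^2)$ episodes \citep{wagenmaker2022}. Our leading term is thus optimal in $d$ and $\eps$, up to logarithmic factors.
\item \textbf{Linearity near the optimum is not enough.} The exponential barrier of \citet{wang2020} persists when a very large neighborhood of an optimal policy has linear values. It disappears once the remaining greedy policies have linear values too.
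\end{itemize}

\subsection{Related Work}
For linear MDPs, the bound of \citet{wang2020} was improved to $\wt O(d^2H^5/\eps^2)$ by \citet{wagenmaker2022} and to $\wt O(d^2H^4/\eps^2)$ by \citet{hu2023}, in the leading term. Under linear Bellman completeness, \citet{zanette2020} gave a reward-free algorithm that needs an explorability condition. \citet{chen2022} removed that condition and obtained $\wt O(d^3H^8/\eps^2)$. All of these results assume that the linear class is closed under Bellman backups.

When all policies have linear $Q$-functions, \citet{weisz2023} solve standard online RL in $\wt O(d^7H^{11}/\eps^2)$ steps, and \citet{mhammedi2025} gives an oracle-efficient algorithm. Both explore for a single observed reward. Our planner reads the reward only along the collected episodes, so our bound applies to standard RL with deterministic rewards as well. \citet{tkachuk2024} and \citet{zheng2026} plan offline under all-policy linearity, from data that are assumed to cover all policies. \citet{karimi2025} introduced linearity for a restricted policy class and proved computational hardness results for it. We know of no published polynomial bound for reward-free RL under either the restricted or the all-policy assumption.

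Several of our ideas have precedents. Exploration by average Bellman errors is due to \citet{jiang2017}, and \citet{chen2022} run it with zero reward on differences of value functions. \citet{weisz2023} obtain linear functions by subtracting the $Q$-functions of two policies, and shrink an ellipsoid of possible parameters whenever a linearity check fails. Our tests play a similar role. They are built from the recursive residuals of \citet{brown1975} and combined by generalized least squares. The new points are a family of tests that is valid for all admissible rewards at once, a termination argument that assumes nothing about the MDP, and the analysis that brings the dimension dependence down to $d^2$.

\section{Preliminaries}
We write $[N]=\{1,\dots,N\}$ and $\|u\|_M=\sqrt{u^\top Mu}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

\subsection{Episodic Reinforcement Learning}
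An MDP has disjoint state sets $\cS_1,\dots,\cS_H$, an action set $\cA$, transitions $P_h(\cdot\mid s,a)$ on $\cS_{h+1}$, and an initial distribution $\mu$. A reward is a sequence of functions $r_h:\cS_h\times\cA\to[0,1]$. A \emph{rule} at level $h$ is a map $\sigma:\cS_h\to\cA$, and a policy $\pi=(\pi_1,\dots,\pi_H)$ consists of one rule per level. Define
\[
Q^\pi_h(s,a,r)=\E\Big[\sum_{h'=h}^Hr_{h'}(s_{h'},a_{h'})\;\Big|\;s_h=s,\ a_h=a,\ \pi\Big],
\qquad J(\pi,r)=\E_{s\sim\mu}\,Q_1^\pi(s,\pi_1(s),r).
\]
The function $Q_h^\pi$ depends only on the rules $\pi_{h+1},\dots,\pi_H$. A policy $\pi$ is $\eps$-optimal if $J(\pi,r)\ge\sup_{\pi'}J(\pi',r)-\eps$. We drop $r$ from the notation when it is fixed.

\subsection{Linear Function Approximation}
The agent knows a feature extractor $\phi(s,a)\in\R^d$ with $\|\phi(s,a)\|\le1$. We abbreviate $\phi(s,\sigma)=\phi(s,\sigma(s))$ and set $B=2H\sqrt d$.

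\begin{asmp}[Linear values on $\Pi$, with error $\eta\le1$]\label{asmp}
For every $\pi\in\Pi$ and $h\in[H]$ there is $\theta^\pi_h\in\R^d$ with $\|\theta_h^\pi\|\le B$ such that $|Q^\pi_h(s,a,r)-\phi(s,a)^\top\theta^\pi_h|\le\eta$ on $\cS_h\times\cA$.
\end{asmp}

We regard this as a property of the reward $r$. The norm bounds lose no generality for bounded features. Indeed, the theorem of \citet{kw} gives a distribution on the closure of the features at level $h$ whose second moment $\Sigma$ satisfies $\phi^\top\Sigma^{-1}\phi\le d$ for all of them, where we work in their span. After the change of coordinates $\phi\mapsto(d\Sigma)^{-1/2}\phi$, we have $\|\phi\|\le1$ and $\|\theta\|\le\sqrt d\,\sup|\phi^\top\theta|$ for every $\theta$.

\paragraph{Greedy Policies.}
The greedy rule of $w\in\R^d$ picks an action that maximizes $\phi(s,a)^\top w$. We assume that maximizers exist, and no bound below depends on $|\cA|$. Ties go to the lexicographically largest feature vector and then follow a fixed order of the actions. Our upper bound holds for any other fixed convention too. A policy is \emph{greedy} if all of its rules are, possibly with different vectors $w$.

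Assumption~\ref{asmp} with $\eta=0$ holds for the greedy policies when all policies have linear values, and hence in linear MDPs. For finite $\cA$ it also holds under linear Bellman completeness; see \citet{golowich2024} and \citet[Lemma~2.2]{fan2026}.

Unlike completeness, the assumption is compatible with arbitrary transitions. For example, let $\phi(s,a)$ be proportional to $(e_a,\chi(s))$ for any bounded state features $\chi$, and consider a reward of the form
\[
r_h(s,a)=g_h(a)+\chi(s)^\top u_h-\E[\chi(s_{h+1})\mid s,a]^\top u_{h+1},\qquad u_{H+1}=0.
\]
Greedy rules are constant here, so $Q_h^\pi(s,a)=g_h(a)+\chi(s)^\top u_h+\text{const}$ is linear for greedy $\pi$. In general neither completeness nor all-policy linearity holds in this example.

\subsection{Reward-Free RL}
\paragraph{Exploration Phase.} The agent runs episodes from $\mu$ with adaptively chosen policies and records states and actions. It has no simulator, and it is given neither rewards nor a class of rewards.

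\paragraph{Planning Phase.} The agent receives $r$ and outputs a policy using the recorded data. The sample complexity is the number of exploration episodes. Our guarantees hold on a single event for all rewards, so $r$ may even be chosen after inspecting the data.

\section{Reward-Free RL with Linear Values}\label{sec:algo}
In this section $\Pi=\Pi_1\times\dots\times\Pi_H$, where $\Pi_h$ is any finite set of rules at level $h$. We fix a reference policy $\pi^0\in\Pi$ and put $p=d+\max_h\log|\Pi_h|$. Given $\eps,\delta\in(0,1)$ and a large absolute constant $C$, let
\begin{gather*}
\iota=\log\frac{CdHp}{\eps\delta},\qquad m=\lceil CdH\iota\rceil,\qquad
\lambda=\frac{\eps^2}{CHmB^2},\qquad \kappa=\frac1{C\sqrt{Hm^3}},\\
n_0=\left\lceil\frac{Cp\iota}{\kappa^2\sqrt\lambda}\right\rceil,\qquad
n=n_0+\left\lceil\frac{CH^3p\iota^2}{\eps^2}\right\rceil.
\end{gather*}
Constants hidden in $O(\cdot)$ do not depend on $C$. The logarithms of $m$, $n$, $1/\lambda$ and $1/\kappa$ are all $O(\iota)$. Features and parameters at level $H+1$ are zero by convention.

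\subsection{The Algorithm}
The difficulty is that the backup of a linear function need not be linear. An estimation error at one level can therefore be amplified at every earlier level. To control this, we use an identity that does not contain the reward.

Suppose for now that $\eta=0$. Take $\pi\in\Pi$, replace its rule at level $h+1$ once by $\sigma\in\Pi_{h+1}$ and once by $\pi^0_{h+1}$, and subtract the two $Q$-functions at level $h$. For some vector $u$ we get
\begin{equation}\label{eq:key}
\E\big[\phi(s_{h+1},\sigma)-\phi(s_{h+1},\pi^0_{h+1})\mid s_h=s,a_h=a\big]^\top\theta^\pi_{h+1}=\phi(s,a)^\top u .
\end{equation}
The conditional expectation on the left can be nonlinear in $\phi(s,a)$. By \eqref{eq:key}, any nonlinearity that we observe is orthogonal to $\theta^\pi_{h+1}$, whichever admissible reward comes later. The algorithm collects such directions and uses them as extra equations.

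\paragraph{Probes.}
A \emph{probe} $(\rho,t,z)$ consists of a policy $\rho\in\Pi$, a level $t$, and a weight function $z:\cS_t\times\cA\to[-1,1]$. For the $i$-th probe $(\rho^i,t_i,z_i)$ we run $\rho^i$ for $n_0$ \emph{pilot} episodes. We write $\hE_i$ for their average and $\E_i$ for the true expectation. Let $z_{i,h}=z_i(s_{t_i},a_{t_i})$ if $h\ge t_i$, and $z_{i,h}=0$ otherwise. With $k$ probes, define $k\times d$ matrices $X_h$ and $Y_h(\sigma)$, for $\sigma\in\Pi_{h+1}$, whose $i$-th rows are
\[
\hE_i[z_{i,h}\phi(s_h,a_h)]\qquad\text{and}\qquad\hE_i[z_{i,h}\phi(s_{h+1},\sigma)],
\]
respectively. Further, let
\[
\Delta_h(\sigma)=Y_h(\sigma)-Y_h(\pi^0_{h+1}),\quad W_h=[X_h,\ Y_h(\pi^0_{h+1})],\quad
M_h=\lambda I+W_h^\top W_h,\quad D_h=\lambda I+X_h^\top X_h .
\]

\paragraph{Tests.}
Each probe creates one test per level. Let $W_h$ and $M_h$ be the matrices of the first $k-1$ probes, and let $\omega\in\R^{2d}$ be the row that probe $k$ appends to $W_h$. Define
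\begin{equation}\label{eq:c}
\ell_{h,k}=\|\omega\|_{M_h^{-1}},\qquad b_{h,k}=W_hM_h^{-1}\omega,\qquad
c_{h,k}=\frac{(-b_{h,k},\,1)}{\sqrt{1+\ell_{h,k}^2}}\in\R^k .
\end{equation}
We pad $c_{h,k}$ with zeros as later probes arrive. This combination of probes nearly cancels the rows of $W_h$. In view of \eqref{eq:key}, the \emph{test vector}
\[
v_{h,k}=\Delta_h(\rho^k_{h+1})^\top c_{h,k}
\]
is then nearly orthogonal to every $\theta^\pi_{h+1}$, up to sampling error. Let $V_h$ be the matrix with rows $v_{h,1},\dots,v_{h,k}$.

Different tests share probes, so their errors are correlated. To account for this, put $\psi_{h,l}(s)=\phi(s,\rho^l_{h+1})-\phi(s,\pi^0_{h+1})$ and define the $k\times k$ Gram matrix
\begin{equation}\label{eq:G}
G_h[l,l']=\sum_{i=1}^kc_{h,l}(i)\,c_{h,l'}(i)\,\hE_i\big[\psi_{h,l}(s_{h+1})^\top\psi_{h,l'}(s_{h+1})\big].
\end{equation}
Adding a probe does not change existing entries of $V_h$ or $G_h$. Let $U_h$ and $U_h'$ be the orthogonal projections onto the column spaces of $W_h$ and of $(I+G_h)^{-1/2}V_h$. Set $L_h=U'_h(I+G_h)^{-1/2}$.

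\paragraph{Exploration Phase.}
Think of $w=(w_1,\dots,w_H)\in(\R^d)^H$ as a possible error in the parameters of $Q^\pi$. The norm
\begin{equation}\label{eq:norm}
\|w\|_\pi^2=\sum_{h=1}^H\Big(\big\|U_h\big(X_hw_h-Y_h(\pi_{h+1})w_{h+1}\big)\big\|^2+\|L_hV_hw_{h+1}\|^2+\lambda\|w_h\|^2\Big)
\end{equation}
measures how visible $w$ is to the Bellman equations and the tests. The size of an error at level $h$ is measured by
\[
N_h(u)=\max_{i\le k,\ \sigma\in\Pi_h}\hE_i\big|\phi(s_h,\sigma)^\top u\big| .
\]
Algorithm~\ref{alg:explore} searches for an error that is large but hardly visible, and adds a probe that exposes it. It stops when
\begin{equation}\label{eq:stop}
N_t(w_t)\le10\min\{\|w\|_\pi,\ \|w_t\|_{D_t}\}\qquad\text{for all }t\in[H],\ \pi\in\Pi,\ w\in(\R^d)^H .
\end{equation}
Condition \eqref{eq:stop} is homogeneous in $w$. The pilot episodes therefore need only relative accuracy, and their number grows as $1/\eps$. Afterwards each probe is run for $n$ fresh \emph{main} episodes.

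\begin{algorithm}[t]
\caption{Reward-Free RL with Linear Values: Exploration Phase}\label{alg:explore}
\begin{algorithmic}[1]
\State Add the probe $(\pi^0,1,z\equiv1)$, collect its pilot episodes and form its tests
\While{there are fewer than $m$ probes and some $(t,\pi,w)$ violates \eqref{eq:stop}}
\State Let $(i,\sigma)$ attain the maximum in $N_t(w_t)$
\State $\rho\gets(\rho^i_1,\dots,\rho^i_{t-1},\sigma,\pi_{t+1},\dots,\pi_H)$ and $z(s,a)\gets\operatorname{sign}(\phi(s,a)^\top w_t)$
\State Add the probe $(\rho,t,z)$, collect its pilot episodes and form its tests
\EndWhile
\State Collect $n$ main episodes for each probe
\State \Return the probes and all episodes
\end{algorithmic}
\end{algorithm}

\paragraph{Planning Phase.}
Let $\tE_i$ be the average over the main episodes of probe $i$. Define $\wt X_h,\wt Y_h,\wt\Delta_h,\wt D_h$ as above with $\tE_i$ in place of $\hE_i$. We correct each combination so that it nearly cancels $\wt X_h$:
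\begin{equation}\label{eq:ctilde}
\tilde c_{h,l}=c_{h,l}-\wt X_h\wt D_h^{-1}(\wt X_h-X_h)^\top c_{h,l},\qquad
\tilde v_{h,l}=\wt\Delta_h(\rho^l_{h+1})^\top\tilde c_{h,l}.
\end{equation}
Let $\wt V_h$ have rows $\tilde v_{h,l}$. The matrices $U_h$ and $L_h$ are kept from the pilot episodes. Given $r$, let $\wt R_h$ be the vector with entries $\tE_i[z_{i,h}r_h(s_h,a_h)]$. Algorithm~\ref{alg:plan} evaluates $\pi$ by minimizing
\begin{equation}\label{eq:loss}
\cL_{\pi,r}(w)=\sum_{h=1}^H\Big(\big\|U_h\big(\wt X_hw_h-\wt Y_h(\pi_{h+1})w_{h+1}-\wt R_h\big)\big\|^2+\|L_h\wt V_hw_{h+1}\|^2+\lambda\|w_h\|^2\Big).
\end{equation}

\begin{algorithm}[t]
\caption{Reward-Free RL with Linear Values: Planning Phase}\label{alg:plan}
\begin{algorithmic}[1]
\State \textbf{Input}: the output of Algorithm~\ref{alg:explore} and a reward $r$
\For{$\pi\in\Pi$}
\State $\widehat w\gets\arg\min_w\cL_{\pi,r}(w)$ and $\widehat J(\pi,r)\gets\tE_1[\phi(s_1,\pi_1)]^\top\widehat w_1$
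\EndFor
\State \Return a policy in $\arg\max_{\pi\in\Pi}\widehat J(\pi,r)$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
We state the guarantee and derive it from three lemmas. The remaining proofs are in Appendix~\ref{app}.

\begin{thm}\label{thm:main}
In every MDP, Algorithm~\ref{alg:explore} uses at most
\[
m(n_0+n)=\wt O\left(dpH^4/\eps^2+d^5pH^7/\eps\right)
\]
episodes. With probability at least $1-\delta$, the following holds simultaneously for all $\eta\in[0,1]$, all rewards $r$ that satisfy Assumption~\ref{asmp} on $\Pi$ with error $\eta$, and all $\pi\in\Pi$:
\[
|\widehat J(\pi,r)-J(\pi,r)|\le\eps+\wt O(dH^{3/2})\,\eta .
\]
\end{thm}

Our main result follows by taking $\Pi_h$ to be the greedy rules of a net of parameters.

\begin{cor}\label{cor}
There is a reward-free algorithm that uses $\wt O(d^2H^4/\eps^2+d^6H^7/\eps)$ episodes and has the following property with probability at least $1-\delta$. For every reward that satisfies Assumption~\ref{asmp} on the greedy policies with error $\eta$, it outputs an $(\eps+\wt O(dH^{3/2})\eta)$-optimal policy.
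\end{cor}

The first lemma bounds the length of the search. It assumes nothing about the MDP.

\begin{lem}\label{lem:stop}
On an event $\cE_1$ of probability at least $1-\delta/2$, the loop of Algorithm~\ref{alg:explore} ends with fewer than $m$ probes. In particular, \eqref{eq:stop} holds at the end.
\end{lem}

A new probe follows $\pi$ after level $t$, so its Bellman residuals telescope to the large error that was found. If its rows of $W_h$ are well explained by earlier probes, this error can only come from new test directions. In either case a determinant in dimension $3dH$ doubles.

The second lemma transfers \eqref{eq:stop} to the main episodes. Here $\cL_{\pi,0}$ is the loss for the zero reward.

\begin{lem}\label{lem:transfer}
On $\cE_1$, for all $h$ and $l$,
\begin{equation}\label{eq:refit}
\|\tilde c_{h,l}-c_{h,l}\|\le22\kappa\sqrt m\le1,\qquad\|\wt X_h^\top\tilde c_{h,l}\|\le2\sqrt\lambda .
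\end{equation}
Moreover, $|\tE_1[\phi(s_1,\pi_1)]^\top w_1|\le44\sqrt{\cL_{\pi,0}(w)}$ for all $\pi\in\Pi$ and all $w$.
\end{lem}

The third lemma says that the true parameters have small loss. It is the only one that uses Assumption~\ref{asmp}.

\begin{lem}\label{lem:valid}
On an event $\cE_2\subseteq\cE_1$ of probability at least $1-\delta$, for all $\eta,r,\pi$ as in Theorem~\ref{thm:main},
\[
\sqrt{\cL_{\pi,r}(\theta^\pi)}+\big|\tE_1[\phi(s_1,\pi_1)]^\top\theta^\pi_1-J(\pi,r)\big|=O\big(\eps/\sqrt C+m\sqrt H\,\eta\big).
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The episode count follows from $m=\wt O(dH)$, $\kappa^{-2}=\wt O(d^3H^4)$ and $\lambda^{-1/2}=\wt O(dH^2/\eps)$. Now work on $\cE_2$. The function $\cL_{\pi,r}$ is a least-squares objective with quadratic part $\cL_{\pi,0}$, so its minimizer satisfies
\[
\cL_{\pi,0}(\widehat w-\theta^\pi)=\cL_{\pi,r}(\theta^\pi)-\cL_{\pi,r}(\widehat w)\le\cL_{\pi,r}(\theta^\pi).
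\]
Apply Lemma~\ref{lem:transfer} to $\widehat w-\theta^\pi$, and then Lemma~\ref{lem:valid}. This gives $|\widehat J(\pi,r)-J(\pi,r)|=O(\eps/\sqrt C+m\sqrt H\eta)$, which is the claim when $C$ is large.
\end{proof}

\section{Lower Bound under Linearity Near an Optimal Policy}\label{sec:hard}
Corollary~\ref{cor} requires linear values for every greedy policy. We now show that one cannot exempt even the policies that differ from an optimal one at almost every level.

\begin{thm}\label{thm:lb}
Let $1\le j\le H-2$. There is a family of deterministic systems with $4H$ actions and common features of dimension $d=8H$, each with a reward and an optimal greedy policy $\pi^*$, that has the following two properties.
\begin{enumerate}
\item Assumption~\ref{asmp} holds with $\eta=0$ on the set of greedy policies $\pi$ that satisfy $\pi_h=\pi^*_h$ for at least $j+2$ levels $h$.
\item Every reward-free algorithm that uses at most $(4H)^j/8$ episodes outputs a $0.1$-optimal policy with probability less than $1/2$ on some member of the family.
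\end{enumerate}
\end{thm}

\paragraph{State Space and Action Space.}
Let $\cA=[4H]$. For $h\le j$, the states at level $h$ are the strings in $\cA^{h-1}$. Each later level has two states, \textsf{safe} and \textsf{risk}.

\paragraph{Feature Extractor.}
The vector $\phi(s,a)\in\R^{8H}$ is the one-hot encoding of the pair $(\mathbf 1\{s=\textsf{risk}\},a)$. Thus greedy rules are constant at levels $h\le j$, and every function is linear at levels $h>j$.

\paragraph{The Hard MDPs.}
A system is indexed by a string $x\in\cA^j$ and by actions $y=(y_{j+1},\dots,y_{H-1})$. At levels $h<j$, the action is appended to the current string. At level $j$, the next state is \textsf{risk} if the completed string is $x$, and \textsf{safe} otherwise. At levels $j<h<H$, the state \textsf{safe} leads to \textsf{safe}. The state \textsf{risk} leads to \textsf{safe} under action $y_h$, and to \textsf{risk} under every other action.

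\paragraph{The Reward Function.}
Let $r_h(s,a)=\mathbf 1\{a=x_h\}$ for $h\le j$, let $r_H(s,a)=\mathbf 1\{s=\textsf{safe}\}$, and let all other rewards vanish. The policy $\pi^*$ that plays $x_1,\dots,x_j,y_{j+1},\dots,y_{H-1},1$ regardless of the state is greedy. It is optimal from every state, and its value is $j+1$.

Suppose that a greedy policy $\pi$ agrees with $\pi^*$ on $j+2$ levels. One of these levels lies strictly between $j$ and $H$, so $\pi$ ends in \textsf{safe} from both states at level $j+1$. For $h\le j$, the value $Q^\pi_h(s,a)$ therefore depends only on $a$, and is linear. All coefficients lie in $[0,H]$, so the parameters have norm at most $B$. This proves the first property.

\paragraph{Proof of Hardness.}
Draw $x$ and $y$ uniformly and independently, and fix the internal randomness of the algorithm. Run its exploration phase on the system in which every string leads to \textsf{safe}. It completes at most $(4H)^j/8$ strings, so $x$ is among them with probability at most $1/8$. If $x$ is not among them, the algorithm collects the same data on the true system. The reward does not involve $y$, so the output policy then depends only on $x$.

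Fix such an $x$. An episode has return $j+1$ only if it enters \textsf{risk} and then leaves it. By a union bound over the levels, this has probability at most $H/(4H)=1/4$, taken over $y$ and any randomness of the output policy. Returns are integers, so a $0.1$-optimal policy must have return $j+1$ with probability at least $0.9$. By Markov's inequality, this holds for at most a $5/18$ fraction of the choices of $y$. The success probability, averaged over the family, is at most $1/8+5/18<1/2$. This proves Theorem~\ref{thm:lb}.

\section{Conclusion}
Linear values for the greedy policies suffice for reward-free RL, with optimal leading dependence on the dimension and the accuracy. Linear values in a large neighborhood of an optimal policy do not. Our upper bound is statistical: both the search in Algorithm~\ref{alg:explore} and the maximization in Algorithm~\ref{alg:plan} may take exponential time. We have also not determined the optimal dependence on $H$ or the optimal lower-order term.

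\appendix
\section{Missing Proofs in Section~\ref{sec:algo}}\label{app}
We first record two facts about \eqref{eq:c}. With $W_h$ and $M_h$ as there, we have $W_h^\top W_h\preceq M_h$ and $\omega-W_h^\top b_{h,k}=\lambda M_h^{-1}\omega$. Hence
\begin{equation}\label{eq:ridge}
\|b_{h,k}\|\le\ell_{h,k},\qquad\|\omega-W_h^\top b_{h,k}\|\le\sqrt\lambda\,\ell_{h,k}.
\end{equation}
Consequently, from the moment probe $k$ is added,
\begin{equation}\label{eq:cbounds}
\|c_{h,k}\|\le1,\qquad\|X_h^\top c_{h,k}\|\le\sqrt\lambda .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:stop}}
A \emph{batch} is the set of pilot episodes or the set of main episodes of one probe.

\begin{lem}\label{lem:rel}
There is an event $\cE_1$ of probability at least $1-\delta/2$ on which the following hold for every probe $i$ and level $h$.
\begin{enumerate}
\item Let $\bar\E$ be the average over either batch of probe $i$. For $\sigma\in\Pi_h$ and $u\in\R^d$, let $f=\phi(s_h,\sigma)^\top u$, and let $g$ be $|f|$ or $z_i(s_{t_i},a_{t_i})f$. Then
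\[
|\bar\E g-\E_ig|\le\tfrac\kappa4\big(\E_i|f|+\sqrt\lambda\|u\|\big).
\]
\item For $\sigma,\sigma'\in\Pi_h$, let $g=(\phi(s_h,\sigma)-\phi(s_h,\pi^0_h))^\top(\phi(s_h,\sigma')-\phi(s_h,\pi^0_h))$. Then $|\hE_ig-\E_ig|\le1/m$.
\end{enumerate}
\end{lem}
\begin{proof}
There are at most $2m$ batches. Given the past, the probe of a batch is fixed and its episodes are i.i.d. For the first part we may assume $\|u\|=1$. Then $|g|\le1$, and the variance of $g$ is at most $\E_i|f|$. By Bernstein's inequality, with probability at least $1-2e^{-\tau}$,
\[
|\bar\E g-\E_ig|\le\sqrt{2\tau\E_i|f|/n_0}+2\tau/n_0\le\tfrac\kappa4\E_i|f|+4\tau/(\kappa n_0).
\]
Take a union bound over batches, levels, rules and a $(\kappa\sqrt\lambda/24)$-net of the unit sphere. This needs $\tau=O(p\iota)$, so the last term is at most $\kappa\sqrt\lambda/8$. Passing from the net to the sphere costs at most another $\kappa\sqrt\lambda/8$. The second part follows from Hoeffding's inequality and a union bound, since $|g|\le4$ and $n_0\ge Cm^2p\iota$.
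\end{proof}

The first part with $g=|f|$ gives $\E_i|f|+\sqrt\lambda\|u\|\le2(\hE_i|f|+\sqrt\lambda\|u\|)$. Hence on $\cE_1$,
\begin{equation}\label{eq:two}
|\bar\E g-\hE_ig|\le\kappa\big(\hE_i|f|+\sqrt\lambda\|u\|\big)
\end{equation}
holds in two cases. The first is $\bar\E=\tE_i$, with either choice of $g$. The second is $g=|f|$, with $\bar\E$ the average over any batch in which $s_h$ has the same law as under $\rho^i$.

\begin{proof}[Proof of Lemma~\ref{lem:stop}]
Let $\Lambda_h=\lambda I+V_h^\top(I+G_h)^{-1}V_h$, so that $\|u\|^2_{\Lambda_h}=\|L_hV_hu\|^2+\lambda\|u\|^2$. Define the potential
\[
\Phi=\prod_{h=1}^H\det(M_h/\lambda)\det(\Lambda_h/\lambda).
\]
With $k$ probes, the rows of $W_h$ have norm at most $\sqrt2$ and those of $V_h$ have norm at most $2\sqrt k$. Thus $1\le\Phi\le(1+4k^2/\lambda)^{3dH}$. We will show that on $\cE_1$ each probe after the first at least doubles $\Phi$. Reaching $m$ probes would then give $2^{m-1}\le\exp(O(dH\iota))$, which is false for large $C$.

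Suppose that probe $k\ge2$ is added because of $(t,\pi,w)$. In the rest of the proof, $W_h,M_h,D_h,U_h,V_h,G_h,\Lambda_h,N_h$ and $\|\cdot\|_\pi$ refer to the first $k-1$ probes. We write $\ell_h,b_h,c_h,v_h$ for $\ell_{h,k},b_{h,k},c_{h,k},v_{h,k}$.

\paragraph{Step 1: Growth of the potential.}
The determinant of $M_h$ is multiplied by $1+\ell_h^2$. Next, $G_h$ gains a last column $(\gamma,\gamma_0)$, where $\gamma_0\le4\|c_h\|^2\le4$. Put $\Sigma=I+G_h$. The Schur complement $\varsigma=1+\gamma_0-\gamma^\top\Sigma^{-1}\gamma$ lies in $(0,5]$. By the block inverse formula, $\Lambda_h$ increases by $\bar v\bar v^\top/\varsigma$, where $\bar v=v_h-V_h^\top\Sigma^{-1}\gamma$. So $\det\Lambda_h$ is multiplied by $1+\alpha_h^2$, where $\alpha_h=\|\bar v\|_{\Lambda_h^{-1}}/\sqrt\varsigma$.

The matrix \eqref{eq:G} is the Gram matrix of the functions $f_l(i,s)=c_{h,l}(i)\psi_{h,l}(s)$ in the inner product $\sum_i\hE_i[f(i,s_{h+1})^\top f'(i,s_{h+1})]$. Let $F$ be the operator with columns $f_1,\dots,f_{k-1}$. These functions vanish at $i=k$. Hence $\gamma=F^*f^-$, where $f^-$ is the restriction of $f_k$ to $i<k$. Using $V_h^\top\Sigma^{-1}V_h\preceq\Lambda_h$, then $F(I+F^*F)^{-1}F^*\preceq I$, and then \eqref{eq:ridge}, we get
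\[
\|V_h^\top\Sigma^{-1}\gamma\|^2_{\Lambda_h^{-1}}\le\gamma^\top\Sigma^{-1}\gamma\le\|f^-\|^2\le4\ell_h^2 .
\]
Therefore
\begin{equation}\label{eq:v}
\|v_h\|_{\Lambda_h^{-1}}\le2\ell_h+\sqrt5\,\alpha_h .
\end{equation}
Assume, for a contradiction, that $\Phi$ does not double. Then $\sum_h(\ell_h^2+\alpha_h^2)\le1$.

\paragraph{Step 2: The new probe sees a large error.}
Let $\nu=\min\{\|w\|_\pi,\|w_t\|_{D_t}\}$, and note that $\nu\ge\sqrt\lambda\|w_t\|$. Let $x$ be the new row of $X_t$, and let $(i,\sigma)$ be as in Algorithm~\ref{alg:explore}. The state $s_t$ has the same law under $\rho^i$ and $\rho^k$. By the choice of $z_k$ and by \eqref{eq:two},
\begin{equation}\label{eq:large}
x^\top w_t=\hE_k|\phi(s_t,\sigma)^\top w_t|\ge(1-\kappa)N_t(w_t)-\kappa\nu>9\nu .
\end{equation}

\paragraph{Step 3: The error is small.}
The vector $x$ is the first block of the new row of $W_t$. Hence $x^\top w_t\le\ell_t\|(w_t,0)\|_{M_t}\le\|w_t\|_{D_t}$. To contradict \eqref{eq:large}, it remains to show that $x^\top w_t\le9\|w\|_\pi$.

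Form the residual $X_hw_h-Y_h(\pi_{h+1})w_{h+1}$ with all $k$ probes. Let $e_h\in\R^{k-1}$ consist of its old entries, and let $e'_h$ be its new entry. Probe $k$ follows $\pi$ after level $t$. For $t\le h<H$, its row of $Y_h(\pi_{h+1})$ thus equals its row of $X_{h+1}$. It follows that
\[
x^\top w_t=\sum_{h=t}^He'_h .
\]
Now split $Y_h(\pi_{h+1})=Y_h(\pi^0_{h+1})+\Delta_h(\pi_{h+1})$. For $h\ge t$ we have $\rho^k_{h+1}=\pi_{h+1}$. With $\omega$ the new row of $W_h$, this gives
\[
e'_h-b_h^\top e_h=(\omega-W_h^\top b_h)^\top(w_h,-w_{h+1})-\sqrt{1+\ell_h^2}\;v_h^\top w_{h+1}.
\]
The vector $b_h$ lies in the column space of $W_h$, so $b_h^\top e_h=b_h^\top U_he_h$. By \eqref{eq:ridge}, \eqref{eq:v} and $\ell_h\le1$,
\[
|e'_h|\le\ell_h\|U_he_h\|+\sqrt\lambda\,\ell_h(\|w_h\|+\|w_{h+1}\|)+\sqrt2\,(2\ell_h+\sqrt5\,\alpha_h)\|w_{h+1}\|_{\Lambda_h}.
\]
Each of $\sum_h\|U_he_h\|^2$, $\sum_h\lambda\|w_h\|^2$ and $\sum_h\|w_{h+1}\|^2_{\Lambda_h}$ is at most $\|w\|^2_\pi$. Summing over $h$ and applying the Cauchy--Schwarz inequality yields
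\[
x^\top w_t\le(1+2+2\sqrt2+\sqrt{10})\|w\|_\pi\le9\|w\|_\pi .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:transfer}}
\begin{proof}
From now on, all matrices refer to the final list of $k\le m$ probes. Put $\bar N_h(u)=N_h(u)+\sqrt\lambda\|u\|$. By \eqref{eq:stop},
\begin{equation}\label{eq:Nbar}
\bar N_h(u)\le11\|u\|_{D_h},\qquad\bar N_h(w_h)\le11\|w\|_\pi .
\end{equation}
Every probe uses rules from $\Pi$. So \eqref{eq:two} gives, for all $u$ and all $\sigma\in\Pi_{h+1}$,
\begin{equation}\label{eq:entries}
\|(\wt X_h-X_h)u\|_\infty\le\kappa\bar N_h(u),\qquad\|(\wt Y_h(\sigma)-Y_h(\sigma))u\|_\infty\le\kappa\bar N_{h+1}(u).
\end{equation}
In particular, $\|\wt\Delta_h(\sigma)u\|_\infty\le4\bar N_{h+1}(u)$.

\paragraph{First Part.}
By \eqref{eq:Nbar} and \eqref{eq:entries}, $\|(\wt X_h-X_h)u\|\le11\kappa\sqrt m\|u\|_{D_h}$. Since $22\kappa\sqrt m\le1$, this implies $\|u\|_{D_h}\le2\|u\|_{\wt D_h}$. Let $q=(\wt X_h-X_h)^\top c_{h,l}$. Then $|q^\top u|\le22\kappa\sqrt m\|u\|_{\wt D_h}$ for every $u$, and so
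\[
\|\tilde c_{h,l}-c_{h,l}\|=\|\wt X_h\wt D_h^{-1}q\|\le\|q\|_{\wt D_h^{-1}}\le22\kappa\sqrt m .
\]
Furthermore, \eqref{eq:ctilde} gives $\wt X_h^\top\tilde c_{h,l}=X_h^\top c_{h,l}+\lambda\wt D_h^{-1}q$. The first term has norm at most $\sqrt\lambda$ by \eqref{eq:cbounds}. The second has norm at most $\sqrt\lambda\|q\|_{\wt D_h^{-1}}\le\sqrt\lambda$. This proves \eqref{eq:refit}.

\paragraph{Second Part.}
With $\sigma=\rho^l_{h+1}$,
\[
|(\tilde v_{h,l}-v_{h,l})^\top u|\le\|\tilde c_{h,l}-c_{h,l}\|\,\|\wt\Delta_h(\sigma)u\|+\|(\wt\Delta_h(\sigma)-\Delta_h(\sigma))u\|\le90\kappa m\bar N_{h+1}(u).
\]
Both $\|w\|_\pi$ and $\sqrt{\cL_{\pi,0}(w)}$ are Euclidean norms of vectors whose blocks appear in \eqref{eq:norm} and \eqref{eq:loss}. We have $\|U_h\|,\|L_h\|\le1$. By the last display, \eqref{eq:Nbar} and \eqref{eq:entries}, the squared distance between these two vectors is at most
\[
Hm\big((22\kappa)^2+(990\kappa m)^2\big)\|w\|_\pi^2\le\tfrac14\|w\|_\pi^2 .
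\]
Thus $\|w\|_\pi\le2\sqrt{\cL_{\pi,0}(w)}$. Finally, \eqref{eq:two} and \eqref{eq:Nbar} give $\tE_1|\phi(s_1,\pi_1)^\top w_1|\le2\bar N_1(w_1)\le22\|w\|_\pi$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:valid}}
We first bound the noise without reference to any reward. Let
\[
\Theta_h=\Big\{\theta:\ \|\theta\|\le B,\ \sup_{s\in\cS_h,\,a\in\cA}|\phi(s,a)^\top\theta|\le2H\Big\}.
\]
This set contains every $\theta_h^\pi$ of Assumption~\ref{asmp}. For $\sigma\in\Pi_{h+1}$, let $Z_h(\sigma)$ be the $k\times d$ matrix whose $i$-th row is
\[
\tE_i\Big[z_{i,h}\big(\phi(s_{h+1},\sigma)-\E[\phi(s_{h+1},\sigma)\mid s_h,a_h]\big)\Big].
\]
Put $Z_{h,l}=Z_h(\rho^l_{h+1})-Z_h(\pi^0_{h+1})$, and let $\Xi_h$ be the $k\times d$ matrix whose $l$-th row is $c_{h,l}^\top Z_{h,l}$.

\begin{lem}\label{lem:noise}
Fix pilot episodes that satisfy the second part of Lemma~\ref{lem:rel}. There is $\beta=O(H\iota\sqrt{p/n})$ such that, with probability at least $1-\delta/2$ over the main episodes, the following hold.
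\begin{enumerate}
\item $\|U_hZ_h(\sigma)\theta\|\le\beta$ and $\|Z_h(\sigma)\theta\|_\infty\le\beta$ for all $h<H$, $\sigma\in\Pi_{h+1}$ and $\theta\in\Theta_{h+1}$.
\item $|(\tE_1-\E_1)[\phi(s_1,\sigma)^\top\theta]|\le\beta$ for all $\sigma\in\Pi_1$ and $\theta\in\Theta_1$.
\item $\|L_h\Xi_h\theta\|\le\beta$ for all $h<H$ and $\theta\in\Theta_{h+1}$.
\end{enumerate}
\end{lem}
\begin{proof}
Given the pilot episodes, the probes and the quantities $U_h,L_h,c_{h,l}$ are fixed, and the main episodes are independent. The weight $z_{i,h}$ is determined before $s_{h+1}$ is drawn. Hence each episode makes a mean-zero contribution to $Z_h(\sigma)$.

\paragraph{First and Second Parts.}
Fix $\sigma$, $\theta$ and a unit vector $y\in\R^k$. Then $y^\top Z_h(\sigma)\theta$ is a sum of independent centered terms, and each of the $n$ terms from probe $i$ is bounded by $4H|y_i|/n$. By Hoeffding's inequality, it is $O(H\sqrt{\tau/n})$ with probability at least $1-2e^{-\tau}$.

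Let $y$ range over the coordinate vectors and a $\frac12$-net of the unit sphere in the range of $U_h$, which has dimension at most $2d$. Let $\theta$ range over a $1/(mn)$-net of $\Theta_{h+1}$ with centers in that set. A union bound over these choices, $\sigma$ and $h$ needs $\tau=O(p\iota)$. Since $\|Z_h(\sigma)\|\le2\sqrt m$, passing from the net to $\Theta_{h+1}$ costs at most $2/n$. This proves the first part. The same argument, applied to the initial states of probe $1$, proves the second.

\paragraph{Third Part.}
We use the matrix Bernstein inequality \citep[Theorem~1.6]{tropp}. Let $T_e$ be independent centered $k\times d$ matrices with $\|T_e\|\le R$, and suppose that $\sum_e\E T_eT_e^\top$ and $\sum_e\E T_e^\top T_e$ both have norm at most $v$. Then $\|\sum_eT_e\|=O(\sqrt{v\tau}+R\tau)$ with probability at least $1-(k+d)e^{-\tau}$.

Fix $h$ and drop it from $\Xi_h,L_h,G_h$. We have $\Xi=\frac1n\sum_eF_e$, where $e$ ranges over the main episodes. For an episode of probe $i$, the $l$-th row of $F_e$ is
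\[
c_{h,l}(i)\,z_{i,h}\big(\psi_{h,l}(s_{h+1})-\E[\psi_{h,l}(s_{h+1})\mid s_h,a_h]\big).
\]
So $\|F_e\|\le4\sqrt m$. Let $G^\circ$ be the matrix \eqref{eq:G} with $\E_i$ in place of $\hE_i$. By the second part of Lemma~\ref{lem:rel} and $\|c_{h,l}\|\le1$, the entries of $G^\circ-G$ are at most $1/m$ in absolute value. Therefore $G^\circ\preceq I+G$. A conditional variance is at most the corresponding second moment, so for every $y\in\R^k$,
\[
\frac1n\sum_e\E\|F_e^\top y\|^2\le\sum_i\E_i\Big\|\sum_ly_l\,c_{h,l}(i)\,\psi_{h,l}(s_{h+1})\Big\|^2=y^\top G^\circ y .
\]
Define $S=I+n\,\E[\Xi^\top L^\top L\Xi]$ and $T_e=LF_eS^{-1/2}/n$. Then $\|T_e\|\le4\sqrt m/n$, and
\[
\sum_e\E T_eT_e^\top\preceq\frac1nLG^\circ L^\top\preceq\frac In,\qquad
\sum_e\E T_e^\top T_e=S^{-1/2}\,\E[\Xi^\top L^\top L\Xi]\,S^{-1/2}\preceq\frac In .
\]
Since $n\ge m\iota$, we obtain $\|L\Xi S^{-1/2}\|=O(\sqrt{\iota/n})$ with probability at least $1-\delta/(4H)$. It remains to show that $\|\theta\|^2_S=O(dH^2\iota)$ for $\theta\in\Theta_{h+1}$.

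For each $l$, the entries of $Z_{h,l}\theta$ are independent and centered, with variance at most $16H^2/n$. Split $\Xi\theta=\xi+\xi'$, where
\[
\xi_l=c_{h,l}(l)\,(Z_{h,l}\theta)_l,\qquad\xi'_l=\sum_{i<l}c_{h,l}(i)\,(Z_{h,l}\theta)_i .
\]
The entries of $\xi$ come from different probes, so they are independent. Since $L$ has rank at most $d$ and norm at most $1$, we get $n\,\E\|L\xi\|^2\le16H^2\|L\|_F^2\le16dH^2$. For $\xi'$, \eqref{eq:ridge} gives
\[
n\,\E\|\xi'\|^2\le16H^2\sum_l\frac{\ell_{h,l}^2}{1+\ell_{h,l}^2}\le16H^2\sum_l\log(1+\ell_{h,l}^2)=16H^2\log\det(M_h/\lambda)=O(dH^2\iota).
\]
Hence $\|\theta\|_S^2=\|\theta\|^2+n\,\E\|L\Xi\theta\|^2=O(dH^2\iota)$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
Let $\cE_2$ be the intersection of $\cE_1$ with the event of Lemma~\ref{lem:noise}. It has probability at least $1-\delta$ and does not depend on the reward. Work on $\cE_2$, fix $\eta,r,\pi$, and write $\theta_h=\theta^\pi_h$.

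\paragraph{Bellman Residuals.}
The Bellman equation of $\pi$ holds at every sampled pair $(s_h,a_h)$. Thus
\[
\big\|\wt X_h\theta_h-\wt Y_h(\pi_{h+1})\theta_{h+1}-\wt R_h+Z_h(\pi_{h+1})\theta_{h+1}\big\|_\infty\le2\eta .
\]
By Lemma~\ref{lem:noise}, the first norm in the $h$-th term of \eqref{eq:loss} is at most $\beta+2\sqrt m\,\eta$.

\paragraph{Test Residuals.}
Let $h<H$ and $l\le k$. Let $\pi'$ and $\pi''$ be obtained from $\pi$ by replacing its rule at level $h+1$ with $\rho^l_{h+1}$ and $\pi^0_{h+1}$, respectively. Both lie in $\Pi$, and $Q^{\pi'}_{h+1}=Q^{\pi''}_{h+1}=Q^\pi_{h+1}$. Therefore
\[
Q^{\pi'}_h(s,a)-Q^{\pi''}_h(s,a)=\E_{s'\sim P_h(\cdot\mid s,a)}\big[Q^\pi_{h+1}(s',\rho^l_{h+1}(s'))-Q^\pi_{h+1}(s',\pi^0_{h+1}(s'))\big].
\]
Put $u=\theta_h^{\pi'}-\theta_h^{\pi''}$, so that $\|u\|\le2B$. Replace the four $Q$-functions by their linear approximations, multiply by $z_{i,h}$, and average over the main episodes of each probe. This gives
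\[
\big\|\wt\Delta_h(\rho^l_{h+1})\theta_{h+1}-\wt X_hu-Z_{h,l}\theta_{h+1}\big\|_\infty\le4\eta .
\]
Take the inner product with $\tilde c_{h,l}$. By \eqref{eq:refit}, $\|\tilde c_{h,l}\|\le2$ and $\|Z_{h,l}\theta_{h+1}\|\le2\sqrt m\,\beta$,
\[
\big|\tilde v_{h,l}^\top\theta_{h+1}-(\Xi_h\theta_{h+1})_l\big|\le4\sqrt\lambda B+44\kappa m\beta+8\sqrt m\,\eta .
\]
Since $\|L_h\|\le1$ and $44\kappa m^{3/2}\le1$, the third part of Lemma~\ref{lem:noise} yields
\[
\|L_h\wt V_h\theta_{h+1}\|\le2\beta+4\sqrt{m\lambda}\,B+8m\eta .
\]

\paragraph{Total Loss.}
Summing over the levels, and using $\lambda\|\theta_h\|^2\le\lambda B^2$,
\[
\cL_{\pi,r}(\theta)=O\big(H\beta^2+Hm\lambda B^2+Hm^2\eta^2\big)=O\big(\eps^2/C+Hm^2\eta^2\big).
\]
Finally, the second part of Lemma~\ref{lem:noise} gives $|\tE_1[\phi(s_1,\pi_1)]^\top\theta_1-J(\pi,r)|\le\beta+\eta$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}
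\begin{proof}
Let $\Pi_h$ consist of the greedy rules of the points of an $\eps/(4H)$-net of the ball of radius $B$. Then $p=O(d\log(2dH/\eps))$, and a reward that satisfies Assumption~\ref{asmp} on the greedy policies satisfies it on $\Pi$. Run Algorithms~\ref{alg:explore} and~\ref{alg:plan} with accuracy $\eps/4$. By Theorem~\ref{thm:main}, the value of the output is within $\eps/2+\wt O(dH^{3/2})\eta$ of the best value in $\Pi$.

It remains to show that $\Pi$ contains a near-optimal policy. Construct $\pi\in\Pi$ backward. Once $\pi_{h+1},\dots,\pi_H$ are fixed, so is $Q^\pi_h$. Let $\pi_h$ be the greedy rule of a net point closest to a parameter of $Q_h^\pi$. Then, for all $s$ and $a$,
\[
Q^\pi_h(s,a)-Q^\pi_h(s,\pi_h(s))\le2\eta+\eps/(2H).
\]
For any policy $\pi'$, telescoping along the episodes of $\pi'$ gives
\[
J(\pi')-J(\pi)=\sum_{h=1}^H\E\big[Q^\pi_h(s_h,a_h)-Q^\pi_h(s_h,\pi_h(s_h))\mid\pi'\big]\le2H\eta+\eps/2 .
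\]
Adding the two errors proves the corollary.
\end{proof}

\end{document}
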